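\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{Uniform Improvement of Goodness-of-fit Tests by Kernel Smoothing: Kolmogorov-Smirnov Is Pitman-inadmissible and Cram\'{e}r-von Mises Is Not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether kernel smoothing can improve a classical goodness-of-fit test at a fixed level and against all alternatives at once. For the Kolmogorov-Smirnov test it can. Given a level $\alpha$ and powers $\alpha<\beta_0\leq\beta_1<1$, we construct an explicit distribution-free test of level $\alpha$ from a transformation kernel estimator. For large $n$, it has higher power with $(1-\delta)n$ observations than the Kolmogorov-Smirnov test has with $n$, against every distribution at which the latter power lies in $[\beta_0,\beta_1]$. The number $\delta>0$ depends neither on $n$ nor on the distribution, and no smoothness is assumed. For the Cram\'{e}r-von Mises test no procedure can do this, because every contour of its limiting power function carries a prior for which it is the unique Bayes test. More generally, the test based on a continuous norm of the empirical process is unimprovable at every power if and only if the norm comes from an inner product.
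\end{abstract}

\section{Introduction}
An omnibus test of fit is used when the form of a possible departure from the model is unknown. A new omnibus test is therefore hard to recommend, since a gain against some alternatives is usually paid for against others. In this article we decide whether such a payment is unavoidable for the Kolmogorov-Smirnov (KS) and Cram\'{e}r-von Mises (CvM) tests.

Let $X_1,\dots,X_n$ be a random sample from $F_X$, with empirical distribution function $F_n$, and let $F$ be a given continuous distribution function. The two tests reject $H_0:F_X=F$ for large values of
\begin{gather*}
KS_n=\sup_x|F_n(x)-F(x)|,\qquad CvM_n=n\int[F_n(x)-F(x)]^2\,\mathrm{d}F(x).
\end{gather*}

In estimation, smoothing $F_n$ is known to help. Reiss (1981) and Falk (1983) showed that, for smooth $F_X$, the deficiency of $F_n$ relative to a suitable kernel estimator tends to infinity. Fauzi and Maesono (2020) brought this idea to testing. With $W$ the distribution function of a kernel $K$, a bandwidth $h$, and a transformation $g$ that removes boundary effects, they replaced $F_n$ in both statistics by
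\begin{gather}\label{eq:fm}
\widetilde{F}_X(x)=\frac1n\sum_{i=1}^nW\left(\frac{g^{-1}(x)-g^{-1}(X_i)}{h}\right).
\end{gather}
In their simulations the smoothed tests were the more powerful ones. Their theory, however, makes the smoothed and classical tests equivalent under $H_0$, and hence under contiguous alternatives. This leaves open whether smoothing, used in any way, can give a gain that is free of cost.

There are reasons to expect a negative answer. Both tests have convex acceptance regions, so they are admissible in the limiting Gaussian experiment by the argument of Birnbaum (1955) and Stein (1956). The analyses of Milbrodt and Strasser (1990) and Janssen (2000) show that each test spends its power on a few preferred directions. The domination results known to us use other criteria. Berk and Jones (1979) improved on the KS test at every alternative in Bahadur's sense, and \'{C}miel \textit{et al}. (2020) did so under a tail condition in the intermediate sense; in both cases the level tends to zero. Kock and Preinerstorfer (2023) dominated $p$-norm tests in high dimensions in terms of consistency. At a fixed level and power, Pinelis (2010) compared $p$-norm tests and found that the ranking depends on the direction. We know of no analogue for goodness of fit of the theorem of Chernoff and Savage (1958), in which one test has Pitman efficiency at least one relative to another throughout the model.

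We prove such a theorem, and we determine which tests admit one. Section 2 constructs a smoothed test that beats the KS test, with a fixed fraction fewer observations, uniformly over all distributions at which the KS power is not close to $\alpha$ or $1$. Section 3 shows that the CvM test cannot be beaten in this way, and that this property characterizes Hilbert norms. Section 4 gives examples and the limits of the improvement. All proofs are in the appendix.

\section{Kernel-smoothed improvement of the KS test}
Fix $\alpha\in(0,1)$. Let $B$ be a Brownian bridge, let $\|\cdot\|$ be the supremum norm, and define $k$ by $P(\|B\|>k)=\alpha$. We work under the following conditions, none of which concerns $F_X$.
\begin{enumerate}
\item[\textbf{C1}.] The function $F$ is continuous.
\item[\textbf{C2}.] The kernel $K$ is a symmetric probability density supported on $[-1,1]$.
\item[\textbf{C3}.] The bandwidth satisfies $n^{-1/60}\leq h\leq h_0$, where $h_0>0$ is a constant depending only on $\alpha$ and $K$.
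\end{enumerate}
Let $G$ and $G_n$ be the true and the empirical distribution functions of the variables $F(X_i)$, and put $Z_n(t)=\sqrt n\,[G_n(t)-t]$ for $0\leq t\leq1$. Then $\|Z_n\|=\sqrt n\,KS_n$. All paths are extended by zero outside $[0,1]$. For a path $z$ write
\begin{gather*}
\Delta_tz=z(t)-\int z(t-hv)K(v)\,\mathrm{d}v,\qquad
\omega(z)=\sup_{s,t\in\mathbb{R},\ |s-t|\leq2h}|z(s)-z(t)|.
\end{gather*}
If $h\leq t\leq1-h$, then $\Delta_tZ_n=\sqrt n\,[G_n(t)-\widetilde G(t)]$, where $\widetilde G\circ F$ is the estimator (\ref{eq:fm}) with $g^{-1}=F$. At these points the kernel does not cross the boundary. Set
\begin{gather*}
\rho=h^{2/5},\qquad\varepsilon=h^8,\qquad\delta=h^{13},\qquad\eta=h^{1/25},\\
\sigma^2=\int[I(v\geq0)-W(v)]^2\,\mathrm{d}v,\qquad
\chi(y)=\min\{1,\ \rho^{-1}(k-4\rho-|y|)_+\},
\end{gather*}
and define
\begin{gather*}
D(z)=\int_h^{1-h}\chi(z(t-h))\left[(\Delta_tz)^2-\sigma^2h\right]\mathrm{d}t.
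\end{gather*}
Thus $D(Z_n)$ is a centered squared distance between the empirical distribution function and its own kernel smoothing. It is accumulated only where the empirical process is safely inside Kolmogorov's band. The proposed test rejects $H_0$ when
\begin{gather}\label{eq:test}
\|Z_n\|+\varepsilon D(Z_n)>k+\delta\qquad\text{or}\qquad\omega(Z_n)>\rho.
\end{gather}
It is nonrandomized and distribution-free, and it needs no table other than Kolmogorov's.

Let $\pi_n(F_X)$ be the power of the level $\alpha$ KS test with $n$ observations, using either the exact or the asymptotic critical value.

\begin{theorem}\label{thm:ks}
The constant $h_0$ can be chosen so that the following holds under C1--C3. Apply the test (\ref{eq:test}) to only $m=\lfloor(1-\delta)n\rfloor$ observations. Then its size is at most $\alpha$, and its power is at least $\pi_n(F_X)+\delta$ against every distribution $F_X$ such that
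\begin{gather*}
\alpha+\eta\leq\pi_n(F_X)\leq1-\eta.
\end{gather*}
\end{theorem}

Taking $h$ fixed, and then $h=n^{-1/60}$, gives two consequences.

\begin{corollary}\label{cor:ks}
(i) Let $\alpha<\beta_0\leq\beta_1<1$. For a small fixed $h$ and all large $n$, the test (\ref{eq:test}) with $\lfloor(1-\delta)n\rfloor$ observations is more powerful than the KS test with $n$ observations, simultaneously for all $F$ and all $F_X$ with $\pi_n(F_X)\in[\beta_0,\beta_1]$.

(ii) With $h=n^{-1/60}$, the test (\ref{eq:test}) with $\lfloor n-n^{47/60}\rfloor$ observations is eventually more powerful than the KS test with $n$ observations, along every sequence of alternatives whose KS power stays in a compact subset of $(\alpha,1)$.
\end{corollary}

Part (i) is a first-order gain in efficiency in all directions at once. Part (ii) is the counterpart for testing of the unbounded deficiency found by Reiss and Falk, and it requires no smoothness.

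\begin{remark}
The KS decision ignores the local shape of the path wherever the path is well inside the band. Up to a negligible error, that shape is independent of the decision, whatever the alternative. Every alternative leaves a trace there, because $G(t)-t$ vanishes at both ends and so must bend somewhere. The bias of the kernel estimator measures this bending. Adding $\varepsilon D$ therefore gains power at order $\varepsilon$ and costs only order $\varepsilon^2$. The second rule in (\ref{eq:test}) catches very rough alternatives at a negligible cost in size. It is a power enhancement component in the sense of Fan \textit{et al}. (2015); compare Mason and Schuenemeyer (1983).
\end{remark}

\section{Pitman admissibility of distance tests}
Let $C_0$ be the space of continuous functions on $[0,1]$ vanishing at both ends. Let $H\subset C_0$ be the Cameron-Martin space of $B$, with $|\theta|_H^2=\int\theta'(t)^2\,\mathrm{d}t$. Alternatives $F_X=F+n^{-1/2}\theta\circ F$ lead to the limit experiment in which one observes
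\begin{gather*}
Z=B+\theta,\qquad\theta\in H.
\end{gather*}
Write $\pi_\psi(\theta)$ for the power of a test $\psi$ there. For a test $\varphi$ of size $\alpha$ and for $\beta\in(\alpha,1)$, consider the contour
\begin{gather*}
\Gamma_\beta=\{\theta\in H:\pi_\varphi(\theta)=\beta\}.
\end{gather*}
We call $\varphi$ \emph{Pitman-inadmissible at power $\beta$} if some test of size at most $\alpha$ has power at least $\beta$ on all of $\Gamma_\beta$, and more than $\beta$ somewhere on it. Otherwise $\varphi$ is \emph{Pitman-admissible at power $\beta$}. Multiplying the sample size by $s^2$ multiplies $\theta$ by $s$. Hence, for tests whose power increases along rays, inadmissibility means that the competitor has Pitman efficiency at least one in every direction, and more than one in some direction.

Let $(e_j)$ be an orthonormal basis of $H$. The coordinates $\zeta_j=\int e_j'\,\mathrm{d}Z$ are independent $N(\theta_j,1)$ variables. A test is \emph{quadratic} if it rejects when
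\begin{gather*}
Q(\zeta)=\sum_j\lambda_j\zeta_j^2>q,\qquad\text{where }\lambda_j\geq0,\quad\lambda_1>0,\quad\sum_j\lambda_j<\infty.
\end{gather*}
The CvM test has this form, with the sine basis and $\lambda_j=(\pi j)^{-2}$.

\begin{theorem}\label{thm:quad}
Let $\varphi$ be a quadratic test of size $\alpha$, and let $\beta\in(\alpha,1)$. There is a probability measure $\Pi$ on $\Gamma_\beta$ such that $\int\pi_\psi\,\mathrm{d}\Pi<\beta$ for every test $\psi$ of size at most $\alpha$ that is not almost surely equal to $\varphi$. In particular, $\varphi$ is Pitman-admissible at every power.
\end{theorem}

When finitely many $\lambda_j$ are equal and the rest vanish, the contours are spheres, and this is the optimality property of Wald (1943). It is also known that quadratic tests arise from Gaussian priors (Contreras-Crist\'{a}n \textit{et al}. 2019). Those priors spread over all powers, so they do not exclude an improvement on a given range of powers. The prior in Theorem \ref{thm:quad} is a weighted exit law of a Brownian motion in the parameter space.

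For the original sampling problem we obtain the following. It covers every choice of kernel, transformation and bandwidth, including data-dependent ones.

\begin{theorem}\label{thm:cvm}
Let $\varphi_n^*$ be the level $\alpha$ CvM test, and let $\psi_n$ be any tests with $\limsup E_F\psi_n\leq\alpha$. Then either $E_F|\psi_n-\varphi_n^*|\to0$, or for every $\beta\in(\alpha,1)$ there is a finite sine series $\theta$ such that, under $F_X=F+n^{-1/2}\theta\circ F$, the power of $\varphi_n^*$ tends to $\beta$ while the lower limit of the power of $\psi_n$ is less than $\beta$.
\end{theorem}

We now turn to the converse. Let $N$ be a norm on $C_0$ that is continuous for the supremum norm. The \emph{$N$-test} rejects when $N(Z)>k_N$, where $P(N(B)>k_N)=\alpha$. Let $H_N$ be the space of those $v\in H$ for which $\theta\mapsto\langle v,\theta\rangle_H$ is $N$-continuous.

\begin{theorem}\label{thm:norm}
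Suppose that $N$ does not come from an inner product, and let $\varphi$ be the $N$-test.

(i) For some $\beta\in(\alpha,1)$ there is a test $\psi$ of size $\alpha$ such that
\begin{gather}\label{eq:dom}
\pi_\psi(\theta)>\pi_\varphi(\theta)\qquad\text{for all }\theta\neq0\text{ with }\pi_\varphi(\theta)\leq\beta.
\end{gather}

(ii) If $H_N$ contains a plane $V$ such that $N$ is not real analytic on $V\setminus\{0\}$, then such a test exists for every $\beta\in(\alpha,1)$.
\end{theorem}

\begin{corollary}\label{cor:norm}
The $N$-test is Pitman-admissible at every power if and only if $N$ comes from an inner product.
\end{corollary}

The test in Theorem \ref{thm:norm} is randomized and is not explicit. Its construction uses conditioning, as in Matthes and Truax (1967), and the kind of separation argument that underlies complete class theorems (Brown and Marden 1989).

\section{Examples and limits of the improvement}
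\subsection{classical tests}
Let $v_1,v_2$ be nonzero, smooth, nonnegative functions with disjoint supports in $(0,1)$. Since $\langle v_i,\theta\rangle_H=-\int v_i''\theta$, they belong to $H_N$ for every $L^p$ norm and for Kuiper's norm $\sup z-\inf z$. After rescaling, the unit ball in their span is an $\ell^p$ ball in the first case and a hexagon in the second. The $\ell^p$ norm is analytic away from the origin only when $p$ is an even integer. This gives Table 1.

\begin{table}[h]
\centering
\caption{Pitman admissibility at an arbitrary level $\alpha$}
\begin{tabular}{ll}
\toprule
Test&Conclusion\\
\midrule
CvM, Anderson-Darling, Watson&admissible at every power\\
KS, Kuiper&inadmissible at every power\\
$L^p$ norm, $p\geq1$ not an even integer&inadmissible at every power\\
$L^p$ norm, $p=4,6,\dots$&inadmissible at all powers near $\alpha$\\
\bottomrule
\end{tabular}
\end{table}

For the KS test, Theorem \ref{thm:norm} complements Theorem \ref{thm:ks}. In the limit experiment, a single test has strictly larger power at every $\theta\neq0$ whose KS power is at most $\beta$, with no lower cut-off.

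\subsection{limits of the improvement}
The upper cut-off on the power cannot be dropped. This is the Birnbaum-Stein argument. A test $\psi$ of size at most $\alpha$ that differs from the limiting KS test accepts with positive probability on some set $\{\pm Z(t)>k+a\}$ with $a>0$. Along $\theta(s)=\pm\lambda(s\wedge t-st)$ the likelihood ratio is proportional to $e^{\pm\lambda Z(t)}$. The ratio of the type II error of $\psi$ to that of the KS test is therefore at least a constant times $e^{\lambda a}$.

Moreover, the fraction of observations saved must vanish as $\beta\to1$. Against $\theta(t)=s\min(t,1-t)$ the KS power is at least $\Phi(s-2k)$. By the Neyman-Pearson lemma, a test using the fraction $1-\delta$ of the sample has power at most $\Phi(s\sqrt{1-\delta}+\Phi^{-1}(\alpha))$. Matching the KS test at power $\beta$ thus requires
\begin{gather*}
\sqrt{1-\delta}\geq\frac{\Phi^{-1}(\beta)-\Phi^{-1}(\alpha)}{\Phi^{-1}(\beta)+2k}.
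\end{gather*}

We have not optimized the exponents in Theorem \ref{thm:ks}. The saving that the proof guarantees is extremely small, and the required sample size is very large. The theorem establishes inadmissibility; we do not claim that this tuning is useful in small samples.

\section{Conclusion}
The question whether smoothing can improve the two classical tests has opposite answers. The KS test discards information that a kernel estimator recovers, and it can be beaten against all distributions at once on any compact range of powers in $(\alpha,1)$. The CvM test cannot be beaten uniformly to first order at any power, and among continuous norms only the Hilbert norms share this property. The largest uniform saving over the KS test at a given level and power remains unknown.

\section*{Bibliography}
Berk, R. H., and D. H. Jones. 1979. Goodness-of-fit test statistics that dominate the Kolmogorov statistics. \textit{Zeitschrift f\"{u}r Wahrscheinlichkeitstheorie und Verwandte Gebiete} 47: 47--59.

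Birnbaum, A. 1955. Characterizations of complete classes of tests of some multiparametric hypotheses, with applications to likelihood ratio tests. \textit{Annals of Mathematical Statistics} 26: 21--36.

Bogachev, V. I. 1998. \textit{Gaussian Measures}. Providence: American Mathematical Society.

Brown, L. D., and J. I. Marden. 1989. Complete class results for hypothesis testing problems with simple null hypotheses. \textit{Annals of Statistics} 17: 209--235.

Chernoff, H., and I. R. Savage. 1958. Asymptotic normality and efficiency of certain nonparametric test statistics. \textit{Annals of Mathematical Statistics} 29: 972--994.

\'{C}miel, B., T. Inglot, and T. Ledwina. 2020. Intermediate efficiency of some weighted goodness-of-fit statistics. \textit{Journal of Nonparametric Statistics} 32. arXiv:1906.09143.

Contreras-Crist\'{a}n, A., R. A. Lockhart, M. A. Stephens, and S. Z. Sun. 2019. On the use of priors in goodness-of-fit tests. \textit{Canadian Journal of Statistics} 47: 560--579.

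Cs\"{o}rg\H{o}, M., and P. R\'{e}v\'{e}sz. 1981. \textit{Strong Approximations in Probability and Statistics}. New York: Academic Press.

Falk, M. 1983. Relative efficiency and deficiency of kernel type estimators of smooth distribution functions. \textit{Statistica Neerlandica} 37: 73--83.

Fan, J., Y. Liao, and J. Yao. 2015. Power enhancement in high-dimensional cross-sectional tests. \textit{Econometrica} 83: 1497--1541.

Fauzi, R. R., and Y. Maesono. 2020. Boundary-free kernel-smoothed goodness-of-fit tests for data on general interval. arXiv:2005.13794.

Janssen, A. 2000. Global power functions of goodness of fit tests. \textit{Annals of Statistics} 28: 239--253.

Kock, A. B., and D. Preinerstorfer. 2023. Consistency of $p$-norm based tests in high dimensions: characterization, monotonicity, domination. \textit{Bernoulli} 29. arXiv:2103.11201.

Koml\'{o}s, J., P. Major, and G. Tusn\'{a}dy. 1975. An approximation of partial sums of independent RV's, and the sample DF. I. \textit{Zeitschrift f\"{u}r Wahrscheinlichkeitstheorie und Verwandte Gebiete} 32: 111--131.

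Mason, D. M., and J. H. Schuenemeyer. 1983. A modified Kolmogorov-Smirnov test sensitive to tail alternatives. \textit{Annals of Statistics} 11: 933--946.

Massart, P. 1990. The tight constant in the Dvoretzky-Kiefer-Wolfowitz inequality. \textit{Annals of Probability} 18: 1269--1283.

Matthes, T. K., and D. R. Truax. 1967. Tests of composite hypotheses for the multivariate exponential family. \textit{Annals of Mathematical Statistics} 38: 681--697.

Milbrodt, H., and H. Strasser. 1990. On the asymptotic power of the two-sided Kolmogorov-Smirnov test. \textit{Journal of Statistical Planning and Inference} 26: 1--23.

Pinelis, I. 2010. Asymptotic efficiency of $p$-mean tests for means in high dimensions. arXiv:1006.0505.

Reiss, R. D. 1981. Nonparametric estimation of smooth distribution functions. \textit{Scandinavian Journal of Statistics} 8: 116--119.

Stein, C. 1956. The admissibility of Hotelling's $T^2$-test. \textit{Annals of Mathematical Statistics} 27: 616--623.

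Wald, A. 1943. Tests of statistical hypotheses concerning several parameters when the number of observations is large. \textit{Transactions of the American Mathematical Society} 54: 426--482.

\appendix
\section{Appendix}
We use the following standard facts. For F1 and F2 see Bogachev (1998), and for F3 see Cs\"{o}rg\H{o} and R\'{e}v\'{e}sz (1981).
\begin{enumerate}
\item[\textbf{F1}.] For $0\neq e\in H$ one has $B=\zeta e+Y$, where $\zeta\sim N(0,|e|_H^{-2})$ is independent of $Y$. Also $\|e\|\leq|e|_H/2$, and $B$ has full support in $C_0$. For any orthonormal basis of $H$, the expansion of $B$ converges uniformly almost surely.
\item[\textbf{F2}.] A Gaussian measure $\gamma$ is log-concave. If $U$ is its Cameron-Martin unit ball, then $\gamma(A+sU)\geq\Phi(\Phi^{-1}(\gamma(A))+s)$ for $s>0$.
\item[\textbf{F3}.] For $0<d\leq1$, $P(\sup_{|s-t|\leq d}|B(s)-B(t)|>y)\leq Cd^{-1}e^{-y^2/(Cd)}$. The law of $\|B\|$ has a bounded continuous density, positive on $(0,\infty)$.
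\item[\textbf{F4}.] The uniform empirical process $\mathbb{U}_n$ satisfies $P(\|\mathbb{U}_n\|>y)\leq2e^{-2y^2}$ (Massart 1990). It can be coupled with $B$ so that $P(\|\mathbb{U}_n-B\|>Cn^{-1/2}\log n)\leq1/n$ for $n\geq2$ (Koml\'{o}s \textit{et al}. 1975).
\end{enumerate}

\subsection*{proof of theorem \ref{thm:ks}}
In this proof $c,C>0$ and all implied constants depend only on $\alpha$ and $K$, and $h$ is sufficiently small. Paths are c\`{a}dl\`{a}g and vanish outside $[0,1)$.

Let $\bar D$ be $D$ with $(\Delta_tz)^2$ replaced by $\min\{(\Delta_tz)^2,9\rho^2\}$. Then $\bar D(z)=D(z)$ when $\omega(z)\leq3\rho$. Moreover $|\bar D|\leq9\rho^2\leq1/2$, and $\bar D$ is Lipschitz for $\|\cdot\|$ with constant $21\rho\leq1$. Hence $T(z)=\|z\|+\varepsilon\bar D(z)$ is $2$-Lipschitz.

In the next three lemmas $\theta$ is any path with $\omega(\theta)\leq2\rho$, and
\begin{gather*}
Z=B+\theta,\qquad S=\{k-\varepsilon<\|Z\|\leq k\},\qquad\mathcal{E}=\{\omega(B)\leq\rho/2\}.
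\end{gather*}
By F3, $P(\mathcal{E}^c)=O(h^{40})$. On $\mathcal{E}$ we have $\omega(Z)\leq5\rho/2$, and so $|Z|\leq5\rho/2$ outside $[h,1-h]$.

\begin{lemma}\label{lem:pert}
For $0<y\leq\varepsilon$,
\begin{gather}\label{eq:anti}
P\left(\left|\|Z\|-k\right|\leq y\right)\leq Cyh^{-1/2}+O(h^{40}).
\end{gather}
If $f$ is a $1$-Lipschitz function of the path with $|f|\leq1$, then
\begin{gather}\label{eq:pert}
P(\|Z\|+\varepsilon f(Z)\leq k)=P(\|Z\|\leq k)-E[f(Z);S]+O(h^{14}).
\end{gather}
\end{lemma}
\textit{Proof.} Put $M=\sup_{[h,1-h]}|Z|$. On $\mathcal{E}$, either $M=\|Z\|$ or both are at most $5\rho/2$. We may therefore replace $\|Z\|$ by $M$ in all the events, at a cost $O(h^{40})$.

Let $e\in H$ equal $1$ on $[h,1-h]$ and be linear on the two remaining intervals. By F1, $Z=\zeta e+Y$ with $\zeta\sim N(0,h/2)$ independent of $Y$. The density of $\zeta$ is bounded by $Ch^{-1/2}$ and has Lipschitz constant $C/h$. Now
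\begin{gather*}
M=|\zeta-a|+r,
\end{gather*}
where $-a$ and $r$ are the midpoint and the half-length of the range of $Y$ on $[h,1-h]$. Conditioning on $Y$ gives (\ref{eq:anti}).

Next, $2r$ is also the oscillation of $Z$ on $[h,1-h]$. For integers $j\geq1$ with $(j+1)h\leq1-h$, let
\begin{gather*}
R_j^\pm=\sup\{\pm[Z(t)-Z(s)]:h\leq s\leq jh,\ (j+1)h\leq t\leq1-h\}.
\end{gather*}
On $\mathcal{E}\cap\{|r-k|\leq\varepsilon\}$, pairs with $|t-s|\leq2h$ do not contribute to the oscillation, so $2r$ equals one of the $R_j^\pm$. Apply F1 to the piecewise linear function that is $0$ on $[0,jh]$, is $1$ on $[(j+1)h,1-h]$, and returns to $0$ at $1$. It shows that $R_j^\pm$ is a $N(0,h/2)$ variable plus an independent one. A union bound gives
\begin{gather}\label{eq:range}
P(|r-k|\leq\varepsilon)\leq C\varepsilon h^{-3/2}.
\end{gather}

It remains to bound $EJ$, where
\begin{gather*}
J=I(M+\varepsilon f\leq k)-I(M\leq k)+f\,I(k-\varepsilon<M\leq k).
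\end{gather*}
Note that $|J|\leq2I(|M-k|\leq\varepsilon)$. Condition on $Y$. If $r>k+\varepsilon$, then $J=0$. If $|r-k|\leq\varepsilon$, then $E(|J|\mid Y)\leq C\varepsilon h^{-1/2}$.

If $r<k-\varepsilon$, then $J$ vanishes outside two disjoint $\zeta$-intervals of length $2\varepsilon$. Parametrize either one by $s=M-k\in[-\varepsilon,\varepsilon]$, and let $f_*$ be the value of $f$ at $s=0$. Then $|f-f_*|\leq\varepsilon$ on the interval, so $I(s+\varepsilon f\leq0)=I(s\leq-\varepsilon f_*)$ unless $|s+\varepsilon f_*|\leq\varepsilon^2$. Consequently
\begin{gather*}
\int_{-\varepsilon}^\varepsilon J\,\mathrm{d}s=-\varepsilon f_*+\varepsilon f_*+O(\varepsilon^2)=O(\varepsilon^2).
\end{gather*}
The bounds on the density of $\zeta$ give $E(J\mid Y)=O(\varepsilon^2/h)$. With (\ref{eq:range}) we conclude that $EJ=O(\varepsilon^2h^{-2})=O(h^{14})$. \hfill$\square$

\begin{lemma}\label{lem:indep}
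Let $\nu(t)=E[\chi(Z(t-h));S]$ for $h\leq t\leq1-h$. Then
\begin{gather}
E[\bar D(Z);S]=\int_h^{1-h}\nu(t)(\Delta_t\theta)^2\,\mathrm{d}t+O(h^{20}),\label{eq:mean}\\
\nu(t)\geq c\varepsilon\left[P(\|Z\|\leq k)-Ch^{1/20}\right].\label{eq:nu}
\end{gather}
\end{lemma}
\textit{Proof.} Fix $t$, and put $s=t-h$ and $I_t=(t-h,t+h)$. Given its values outside $I_t$, the bridge on $I_t$ is an affine function plus an independent bridge. By C2, $\Delta_t$ annihilates affine functions. Hence $\Delta_tB$ is independent of the path outside $I_t$. Writing $B(u)=w(u)-uw(1)$ with $w$ a Brownian motion, we also get $\Delta_tB=\Delta_tw\sim N(0,\sigma^2h)$.

Let $S_t=\{k-\varepsilon<\sup_{u\notin I_t}|Z(u)|\leq k\}$. On $\mathcal{E}\cap\{\chi(Z(s))>0\}$ we have $|Z|\leq k-3\rho/2<k-\varepsilon$ throughout $I_t$. So $\chi(Z(s))I(S)=\chi(Z(s))I(S_t)$ on $\mathcal{E}$, and the truncation in $\bar D$ is inactive there. By the Cauchy-Schwarz inequality, the contribution of $t$ to $E[\bar D(Z);S]$ is, up to $O(h^{20})$,
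\begin{gather*}
E\left[\chi(Z(s))I(S_t)\left\{(\Delta_tZ)^2-\sigma^2h\right\}\right]=(\Delta_t\theta)^2E[\chi(Z(s))I(S_t)].
\end{gather*}
The last expectation is $\nu(t)+O(h^{40})$. This proves (\ref{eq:mean}).

For (\ref{eq:nu}), let $p(y)=P(\|Z\|\leq y\mid B(s))$. One of $B(1/4)$ and $B(3/4)$ has conditional variance at least $1/8$, so $b=\Phi^{-1}(p(k))\leq C$. The conditional law of $B$ is Gaussian, and its Cameron-Martin space is a closed subspace of $H$. By F1 and F2, $p(k-\varepsilon)\leq\Phi(b-2\varepsilon)$. Since $\log\Phi$ is concave and $b\leq C$, it follows that $p(k)-p(k-\varepsilon)\geq c\varepsilon p(k)$. Multiplying by $\chi(Z(s))$ and taking expectations,
\begin{gather*}
\nu(t)\geq c\varepsilon\left[P(\|Z\|\leq k)-P(k-5\rho<|Z(s)|\leq k)\right].
\end{gather*}
If $\min(s,1-s)\geq h^{7/10}$, the last probability is at most $C\rho h^{-7/20}=Ch^{1/20}$. Otherwise $\omega(\theta)\leq2\rho$ gives $|\theta(s)|\leq C\rho h^{-3/10}=Ch^{1/10}$, and Chebyshev's inequality bounds the probability by $Ch^{7/10}$. \hfill$\square$

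\begin{lemma}\label{lem:bend}
With $\mu_2=\int v^2K(v)\,\mathrm{d}v$,
\begin{gather*}
\left(\int_h^{1-h}(\Delta_t\theta)^2\,\mathrm{d}t\right)^{1/2}\geq2\mu_2h^2(\|\theta\|-6\rho).
\end{gather*}
\end{lemma}
\textit{Proof.} Let $L(v)=\int_0^1(u-|v|)_+K(u)\,\mathrm{d}u$. This function is nonnegative, is supported on $[-1,1]$, and has integral $\mu_2/2$. Its second derivative is $K$ minus the unit mass at $0$. Hence $\bar\theta(t)=(2/\mu_2)\int\theta(t-hv)L(v)\,\mathrm{d}v$ satisfies
\begin{gather*}
\|\bar\theta-\theta\|\leq2\rho,\qquad\bar\theta''(t)=-\frac{2\Delta_t\theta}{\mu_2h^2}\quad\text{a.e.}
\end{gather*}
On $[0,h]\cup[1-h,1]$ we have $|\theta|\leq2\rho$, so $|\bar\theta|\leq4\rho$ at $h$ and at $1-h$. The Green function of $[h,1-h]$ is at most $1/4$. Therefore $\|\theta\|\leq6\rho+\frac14\int_h^{1-h}|\bar\theta''|$, and the Cauchy-Schwarz inequality finishes the proof. \hfill$\square$

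\medskip
Apply (\ref{eq:pert}) to $f=\bar D-y/\varepsilon$, with $0\leq y\leq\varepsilon/2$, and use (\ref{eq:mean}). Whenever $\omega(\theta)\leq2\rho$, this gives
\begin{gather}\label{eq:main}
P(T(Z)\leq k+y)=P(\|Z\|\leq k)-\int_h^{1-h}\nu(t)(\Delta_t\theta)^2\,\mathrm{d}t+\frac y\varepsilon P(S)+O(h^{14}).
\end{gather}
We now pass to the sample. By C3, $1/n\leq h^{60}$. Also $n$ is large when $h_0$ is small, so $n^{-1/4}\log n=o(h^{14})$.

\textit{Size.} Under $H_0$, F4 gives $\|Z_m-B\|\leq h^{14}$ outside an event of probability $O(h^{40})$. If this bound and $\mathcal{E}$ both hold, then $\omega(Z_m)\leq\rho$, and the test accepts as soon as $T(B)\leq k+\delta-2h^{14}$. Use (\ref{eq:main}) with $\theta=0$, for which $P(S)\geq c\varepsilon$ by F3. The acceptance probability is at least $1-\alpha+c\delta-Ch^{14}\geq1-\alpha$.

\textit{Power.} Let $\theta(t)=\sqrt n\,[G(t)-t]$ on $[0,1]$, so that $Z_n$ has the law of $\mathbb{U}_n\circ G+\theta$. By F3 and F4, the exact critical value of $\sqrt n\,KS_n$ is within $h^{14}$ of $k$. Since $\pi_n(F_X)\leq1-\eta$, F4 gives
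\begin{gather*}
\|\theta\|\leq C\sqrt{\log(1/h)}\leq C\sqrt{\log n}.
\end{gather*}
Thus $|G(t)-t|\leq C\sqrt{n^{-1}\log n}$ on $[0,1]$, and F3 gives $\|B\circ G-B\|\leq n^{-1/4}\log n$ with probability $1-O(1/n)$. The drift of $Z_m$ is $\sqrt{m/n}\,\theta$, which is within $2\delta\|\theta\|$ of $\theta$. So each of $Z_n$ and $Z_m$ can be coupled with $Z=B+\theta$ in such a way that, with probability $1-O(h^{40})$,
\begin{gather}\label{eq:couple}
\|Z_n-Z\|\leq h^{14},\qquad\|Z_m-Z\|\leq C\delta\sqrt{\log(1/h)}.
\end{gather}

Suppose first that $\omega(\theta)>2\rho$. On $\mathcal{E}$, (\ref{eq:couple}) implies $\omega(Z_m)>\rho$. The power is then $1-O(h^{40})$, which exceeds $1-\eta+\delta$.

Suppose now that $\omega(\theta)\leq2\rho$. By (\ref{eq:couple}) and (\ref{eq:anti}),
\begin{gather}\label{eq:kspower}
\pi_n(F_X)=P(\|Z\|>k)+O(h^{27/2}).
\end{gather}
In particular $P(\|Z\|\leq k)\geq\eta/2$, and (\ref{eq:nu}) gives $\nu(t)\geq c\varepsilon\eta$. Further,
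\begin{gather*}
\alpha+\eta/2\leq P(\|B\|>k-\|\theta\|)\leq\alpha+C\|\theta\|,
\end{gather*}
so $\|\theta\|\geq c\eta$. As $\rho=o(\eta)$, Lemma \ref{lem:bend} yields
\begin{gather*}
\int_h^{1-h}\nu(t)(\Delta_t\theta)^2\,\mathrm{d}t\geq c\varepsilon h^4\eta^3=ch^{12+3/25}.
\end{gather*}
If the test accepts, then $\omega(Z_m)\leq\rho$, and hence $T(Z_m)\leq k+\delta$. Together with (\ref{eq:couple}) this gives $T(Z)\leq k+y$, where $y=\delta\log(1/h)$. By (\ref{eq:main}), (\ref{eq:anti}) and (\ref{eq:kspower}), the acceptance probability is at most
\begin{gather*}
1-\pi_n(F_X)-ch^{12+3/25}+Ch^{25/2}\log(1/h)\leq1-\pi_n(F_X)-\delta.
\end{gather*}
This proves the theorem. \hfill$\square$

\subsection*{proof of theorem \ref{thm:quad}}
Identify $H$ with $\ell^2$, and let $\langle\theta,z\rangle=\limsup_J\sum_{j\leq J}\theta_jz_j$. The likelihood ratio of $\theta$ to $0$ is $\exp(\langle\theta,\zeta\rangle-|\theta|_H^2/2)$. All power functions are continuous on $\ell^2$.

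On an auxiliary space, with expectation $\mathbb{E}$, take independent Brownian motions $w_j$. Since $\sum\lambda_j<\infty$, the process $\vartheta_t=(\sqrt{\lambda_j}\,w_j(t))_{j\geq1}$ is continuous in $\ell^2$. Let
\begin{gather*}
\tau=\inf\{t:\pi_\varphi(\vartheta_t)=\beta\}.
\end{gather*}
Then $\tau>0$, because $\pi_\varphi(0)=\alpha<\beta$. Also $\pi_\varphi(\theta)>\beta$ whenever $|\theta_1|$ is large. So $\tau$ is at most the exit time of $w_1$ from a fixed bounded interval, and $\vartheta_\tau\in\Gamma_\beta$.

Fix a sequence $z$ with $Q(z)<\infty$. The series $\langle\vartheta_t,z\rangle=\sum_j\sqrt{\lambda_j}\,z_jw_j(t)$ converges almost surely, locally uniformly in $t$, to a Brownian motion with variance parameter $Q(z)$. Under the change of measure given by the martingale $\exp(\langle\vartheta_t,z\rangle-tQ(z)/2)$, the process $w_1$ acquires a constant drift. It still leaves every bounded interval, so $\tau$ stays finite. Hence
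\begin{gather}\label{eq:wald}
\mathbb{E}\exp\left(\langle\vartheta_\tau,z\rangle-\tau Q(z)/2\right)=1.
\end{gather}
Define $L(z)=\mathbb{E}\exp(\langle\vartheta_\tau,z\rangle-\tau q/2)\in(0,\infty]$. By (\ref{eq:wald}) and $\tau>0$,
\begin{gather}\label{eq:sign}
L(z)<1\ \text{ if }Q(z)<q,\qquad L(z)>1\ \text{ if }q<Q(z)<\infty.
\end{gather}

Define a measure on $\Gamma_\beta$ by
\begin{gather*}
\Pi_0(A)=\mathbb{E}\left[\exp\left(|\vartheta_\tau|_H^2/2-\tau q/2\right);\ \vartheta_\tau\in A\right].
\end{gather*}
By Tonelli's theorem, $\int(1-\pi_\psi)\,\mathrm{d}\Pi_0=E_0[(1-\psi)L(\zeta)]$ for every test $\psi$. Taking $\psi=\varphi$ and using (\ref{eq:sign}) gives $(1-\beta)\Pi_0(\Gamma_\beta)\leq1-\alpha$. Thus $\Pi_0$ is finite, and $E_0L=\Pi_0(\Gamma_\beta)<\infty$. Under the null hypothesis $Q(\zeta)$ is almost surely finite and different from $q$. So (\ref{eq:sign}) gives
\begin{gather*}
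\int(\beta-\pi_\psi)\,\mathrm{d}\Pi_0=E_0[(\varphi-\psi)L]=E_0\left[|\varphi-\psi|\,|L-1|\right]+\alpha-E_0\psi.
\end{gather*}
If $E_0\psi\leq\alpha$, this is positive unless $\psi=\varphi$ almost surely. Normalizing $\Pi_0$ gives $\Pi$. \hfill$\square$

\subsection*{proof of theorem \ref{thm:cvm}}
Let $\varphi$ be the limiting CvM test, and suppose that the first conclusion fails. Along a subsequence, $E_F|\psi_n-\varphi_n^*|\geq c>0$ and, under $H_0$, $(\psi_n,Z_n)$ converges in law to a pair $(V,B)$ with $0\leq V\leq1$. Put $\psi(B)=E(V\mid B)$. This test has size at most $\alpha$. Since $\varphi$ takes only the values $0$ and $1$,
\begin{gather*}
E|\psi(B)-\varphi(B)|=E|V-\varphi(B)|\geq c.
\end{gather*}
By Theorem \ref{thm:quad}, $\pi_\psi(\theta)<\beta$ for some $\theta\in\Gamma_\beta$. Power functions are continuous, and $\pi_\varphi$ is strictly increasing along rays. We may therefore truncate the sine series of $\theta$ and rescale it to return to $\Gamma_\beta$, keeping $\pi_\psi(\theta)<\beta$.

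For this $\theta$, the log-likelihood ratio of the sample under $H_0$ is $-\int\theta''Z_n-|\theta|_H^2/2+o_p(1)$. By Le Cam's third lemma, the power of $\varphi_n^*$ tends to $\beta$, and along the subsequence the power of $\psi_n$ tends to $\pi_\psi(\theta)<\beta$. \hfill$\square$

\subsection*{proof of theorem \ref{thm:norm}}
The distribution function of $N(B)$ is positive and log-concave on $(0,\infty)$, hence continuous there, and it tends to $0$ at $0$. So $k_N>0$ exists. Each $v\in H_N$ defines an $N$-continuous functional $\ell_v$ on $C_0$ that extends $\langle v,\cdot\rangle_H$. Every $N$-continuous functional has this form. These functionals separate points, so $H_N$ is dense in $H$, and hence in $C_0$. For each $\beta<1$ the set $\{\pi_\varphi\leq\beta\}$ is $N$-bounded, because $N(B+\theta)\geq N(\theta)-N(B)$.

\begin{lemma}\label{lem:small}
For $v\in H_N$, $\sup\{|\ell_v(\theta)|:\pi_\varphi(\theta)\leq\beta\}\to0$ as $\beta\downarrow\alpha$.
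\end{lemma}
\textit{Proof.} Assume $|v|_H=1$. Write $\ell=\ell_v$ and $b=\sup\{\ell(z):N(z)\leq k_N\}$. Suppose that $|\ell(\theta)|\geq a>0$; by symmetry we may take $\ell(\theta)\geq a$. By F1, $B=\ell(B)v+Y$, with $\ell(B)$ standard normal and independent of $Y$, and $\ell(Y)=0$. Let $p_\theta(s)=P(N(sv+Y+\theta)\leq k_N)$, and let $\phi$ be the standard normal density. For $u=(s+s')/2$, log-concavity of the law of $Y$ gives
\begin{gather*}
p_0(u)\phi(u)\geq e^{(s-s')^2/8}\sqrt{p_\theta(s)\phi(s)\,p_{-\theta}(s')\phi(s')}.
\end{gather*}
If $p_\theta(s)>0$, then $s\leq b-a$. If in addition $u>b-a/2$, then $s'-s>a$. Hence the function $p_0\phi$, multiplied by $e^{-a^2/8}$ on $(b-a/2,\infty)$, still dominates the square root.

By the Pr\'{e}kopa-Leindler inequality, the integral of this modified function is at least the geometric mean of $\int p_\theta\phi$ and $\int p_{-\theta}\phi$. Both integrals equal $1-\pi_\varphi(\theta)$. Therefore
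\begin{gather*}
\pi_\varphi(\theta)\geq\alpha+(1-e^{-a^2/8})\,P(N(B)\leq k_N,\ \ell(B)>b-a/2).
\end{gather*}
The last probability does not depend on $\theta$, and it is positive because $B$ has full support. \hfill$\square$

\medskip
Let $A$ be a ball centered at $0$ for a norm on $\mathbb{R}^2$. Let $\mathcal{C}$ be the convex cone of even continuous functions $f$ that have compact support disjoint from $\partial A$, satisfy $f\geq0$ on $A$ and $f\leq0$ off $A$, and have $\int f=0$. Call $r>0$ \emph{good} if some $f\in\mathcal{C}$ satisfies
\begin{gather}\label{eq:good}
\int e^{a\cdot x}f(x)\,\mathrm{d}x>0\qquad\text{for all }0<|a|\leq r.
\end{gather}

\begin{lemma}\label{lem:plane}
If the norm does not come from an inner product, some $r$ is good. If the norm is not real analytic on $\mathbb{R}^2\setminus\{0\}$, every $r$ is good.
\end{lemma}
\textit{Proof.} For $(s,u)$ in the compact set $\mathcal{K}=[0,r]\times S^1$, put
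\begin{gather*}
\kappa_{s,u}(x)=\frac{\cosh(s\,u\cdot x)-1}{s^2},\qquad\kappa_{0,u}(x)=\frac{(u\cdot x)^2}{2}.
\end{gather*}
Suppose that $r$ is not good. The functions $(s,u)\mapsto\int\kappa_{s,u}f$ with $f\in\mathcal{C}$ form a convex cone in $C(\mathcal{K})$, and this cone misses the open cone of strictly positive functions. By the Hahn-Banach theorem there is a probability measure $\mu_r$ on $\mathcal{K}$ such that $L_r=\int\kappa_{s,u}\,\mathrm{d}\mu_r$ satisfies $\int L_rf\leq0$ for all $f\in\mathcal{C}$.

Let $f$ concentrate near $\pm x$ and $\pm x'$, where $x$ is in the interior of $A$ and $x'$ is outside $A$. This gives $L_r(x)\leq L_r(x')$. By continuity, $L_r$ is constant on $\partial A$. The function $L_r$ is real analytic, convex, nonnegative and not identically zero, with $L_r(0)=0$. So the constant is positive, and $x\cdot\nabla L_r(x)\geq L_r(x)>0$ on $\partial A$. By the analytic implicit function theorem, the norm is analytic away from $0$. This proves the second claim.

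If no $r$ is good, let $r\to0$. On $\partial A$ we have $L_r(x)=\frac12x^\top\Sigma_rx+O(r^2)$, where $\Sigma_r=\int uu^\top\mathrm{d}\mu_r$ is nonnegative definite with trace one. Any limit point $\Sigma$ gives a nonzero quadratic form that is constant on $\partial A$. The norm then comes from an inner product. \hfill$\square$

\medskip
We choose a plane $V\subset H_N$ as follows. In case (ii) it is given. In case (i), the parallelogram law fails somewhere on the dense subspace $H_N$, so we can take a plane on which $N$ does not come from an inner product. Let $v_1,v_2$ be an $H$-orthonormal basis of $V$, and put
\begin{gather*}
A=\{x\in\mathbb{R}^2:N(x_1v_1+x_2v_2)\leq k_N\},\qquad a(z)=(\ell_{v_1}(z),\ell_{v_2}(z)).
\end{gather*}
We claim that there are a good $r$ and a $\beta$ such that
\begin{gather}\label{eq:radius}
|a(\theta)|\leq r/2\qquad\text{whenever }\pi_\varphi(\theta)\leq\beta.
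\end{gather}
In case (i), take $r$ from Lemma \ref{lem:plane} and then $\beta$ from Lemma \ref{lem:small}. In case (ii), $\beta$ is arbitrary: the set $\{\pi_\varphi\leq\beta\}$ is $N$-bounded, and every $r$ is good.

Take $f$ as in (\ref{eq:good}), scaled so that $|f|\leq\phi_2$, the standard normal density on $\mathbb{R}^2$. Choose $d>0$ such that $|N(x_1v_1+x_2v_2)-k_N|>d$ on the support of $f$. Write $Z=a_1(Z)v_1+a_2(Z)v_2+Y$. Then $a(Z)\sim N(a(\theta),I_2)$ is independent of $Y$. Define
\begin{gather*}
\psi_0=\varphi+\frac{f(a(Z))}{\phi_2(a(Z))}\,I(N(Y)<d).
\end{gather*}
Wherever the added term is nonzero, $\varphi=I(a(Z)\notin A)$. The sign conditions on $f$ therefore give $0\leq\psi_0\leq1$. By independence,
\begin{gather*}
\pi_{\psi_0}(\theta)-\pi_\varphi(\theta)=P_\theta(N(Y)<d)\,e^{-|a(\theta)|^2/2}\int e^{a(\theta)\cdot x}f(x)\,\mathrm{d}x.
\end{gather*}
The probability is positive because $Z$ has full support. So $\psi_0$ has size $\alpha$. On $\{\pi_\varphi\leq\beta\}$ its power is at least that of $\varphi$, and strictly larger unless $\theta\perp V$.

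To obtain strict inequality in all directions, take a sequence $(u_j)$ in $H_N$ that is dense in $H$. Let $V_j$ be spanned by $v_1+s_ju_j$ and $v_2$, with the Gram-Schmidt basis. For small $s_j>0$ this basis is close to $(v_1,v_2)$, and its functionals are close to $\ell_{v_1},\ell_{v_2}$ in the dual norm of $N$. The same $f$ and $d$ then satisfy the sign and distance conditions for $V_j$, and (\ref{eq:radius}) holds for $V_j$ with $r$ in place of $r/2$. Let $\psi_j$ be the resulting test. No $\theta\neq0$ is orthogonal to $V$ and to every $V_j$. Hence $\psi=\sum_{j\geq0}2^{-j-1}\psi_j$ has size $\alpha$ and satisfies (\ref{eq:dom}). \hfill$\square$

\subsection*{proof of corollary \ref{cor:norm}}
If $N$ does not come from an inner product, apply Theorem \ref{thm:norm}(i). If it does, then $N^2$ is a bounded quadratic form on $H$ with trace $E\,N(B)^2<\infty$. Let $(e_j)$ be an orthonormal basis of eigenvectors, with eigenvalues $\lambda_j$. By the uniform convergence in F1, $N(Z)^2=\sum_j\lambda_j\zeta_j^2$ almost surely. The $N$-test is therefore quadratic, and Theorem \ref{thm:quad} applies. \hfill$\square$

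\end{document}
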